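# THE BFGS METHOD NEAR NONISOLATED MINIMIZERS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unmodified BFGS method at a local minimizer $x^*$ where a smooth function satisfies the Polyak–Łojasiewicz inequality. Neither convexity nor a nonsingular Hessian is assumed. The method uses strong Wolfe steps, with Armijo constant below $1/2$ and preference for the unit step, and a locally Lipschitz isometric transport with the locking condition. We prove that a run tending to $x^*$ with steps tending to zero converges Q-superlinearly, whatever its initial point and matrix, in two cases. Either the retraction and the transport preserve the manifold of minimizers, or $\operatorname{dist}(x_k,x^*)^2/\|\operatorname{grad}f(x_k)\|$ eventually stays below a positive threshold. The first case covers trace optimization on the Stiefel manifold with an eigenvalue gap. Some such restriction is necessary: we construct a polynomial on $\mathbb R^4$, satisfying the inequality globally, on which every unit step is accepted and the convergence is only linear.

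**Key words:** *BFGS method, Riemannian manifold, nonisolated minimizer, superlinear convergence*

**Mathematics Subject Classification:** *90C53, 90C30, 65K05*

## 1 Introduction

Optimization problems with symmetries or redundant parameters often have a whole manifold of minimizers. A basic example is the maximization of $\operatorname{tr}(X^TAX)$ subject to $X^TX=I_p$, where $XO$ is a solution whenever $X$ is a solution and $O$ is orthogonal. Wei [18] carried the subspace quasi-Newton method of Yuan and Stoer [19] over to manifolds and tested it on this problem. The analysis there uses the trace and determinant of the BFGS update and assumes uniform convexity, which fails at the solutions of the test problem when $p\ge2$.

The theory of the full BFGS method has the same gap. The superlinear convergence theorems of Powell [11] and Byrd and Nocedal [2] need a positive definite Hessian at the solution. So do their versions on manifolds [7, 14, 16] and the recent nonasymptotic results [8, 15]. The complexity analysis in [5] drops strong convexity but keeps convexity. At nonisolated solutions, superlinear convergence is known for regularized Newton methods, see Rebjock and Boumal [13], and locally for secant methods that approximate the Jacobian of an underdetermined system [17]. We know of no such theorem for the unmodified BFGS method on nonconvex functions, even in $\mathbb R^n$.

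The difficulty is that $f$ need not be convex in any neighborhood of a nonisolated minimizer, as $f(z,w)=e^wz^2$ shows. The usual bound on $\|y_k\|^2/\langle y_k,s_k\rangle$ is then lost, and the matrices can degenerate.

In this paper we assume only that $f$ is smooth and satisfies the Polyak–Łojasiewicz inequality near the limit point. For the line search and transport described in the abstract, we show that the outcome depends on how the manifold $S$ of minimizers bends.

1. If the retraction and the transport preserve $S$, every convergent run is Q-superlinear (Theorem 4.5). This covers affine $S$ in $\mathbb R^n$, and totally geodesic $S$ with the exponential map and parallel translation.
2. For general $S$, the same holds unless the iterates approach $x^*$ almost along $S$, in a precise quantitative sense (Theorem 4.5). This exception does not occur from starting points sufficiently close to a global minimizer, where the radius depends on bounds for the initial matrix and its inverse (Theorem 4.6).
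3. The exception does occur for some polynomials, with an arbitrarily slow linear rate (Theorem 5.2). Hence the classical theorem [10, Theorem 6.6] is false if positive definiteness is replaced by the Polyak–Łojasiewicz inequality.

The proof of the first two statements bounds the effect of negative curvature on average, without any prior bound on the matrices. We take from Pu and Yu [12] the idea of combining two trace estimates with summation by parts; they showed that limits of convergent DFP runs with exact line searches are stationary. We also use the potential function of [2]. The counterexample follows the self-similar approach of Dai [3, 4] and Mascarenhas [9], whose iterates do not converge.

Section 2 collects definitions. Section 3 states the algorithm and its basic identities, and Section 4 proves the convergence theorems. Section 5 treats the trace problem and the counterexample.

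## 2 Notation, Definitions and Preliminary Results

Let $\mathcal M$ be an $n$-dimensional Riemannian manifold and let $f:\mathcal M\to\mathbb R$ be smooth, that is, $C^\infty$. Let $R$ be a smooth retraction, so $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$; see [1]. A transport assigns to each $v\in T_x\mathcal M$ a linear map $\mathcal T_v:T_x\mathcal M\to T_{R_x(v)}\mathcal M$, with $\mathcal T_0=\mathrm{id}$. Adjoints are written as transposes.

**Definition 2.1.** A local minimizer $x^*$ satisfies the *Polyak–Łojasiewicz (PL) inequality* if $f(x)-f(x^*)\le C\|\operatorname{grad}f(x)\|^2$ for some $C$ and all $x$ near $x^*$.

The following normal form is known, see [13]. We include a short proof.

**Lemma 2.2.** *If $x^*$ satisfies the PL inequality, then near $x^*$ we have $f=f(x^*)+\frac12\|r\|^2$ for a smooth submersion $r$ into some $\mathbb R^m$.*

*Proof.* The splitting lemma [6] gives smooth coordinates $(z,w)$ centered at $x^*$ in which $f-f(x^*)=\frac12\|z\|^2+\phi(w)$, where $\phi$ and its first two derivatives vanish at $0$. Our hypotheses give $0\le\phi\le C\|\nabla\phi\|^2$. For any $\epsilon>0$ and all small $w$,
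$$0\le\phi(w-\nabla\phi(w)/\epsilon)\le\phi(w)-\|\nabla\phi(w)\|^2/(2\epsilon).$$
Taking $2\epsilon C<1$ shows that $\phi=0$ near $0$. Put $r=z$. □

Thus the minimizers near $x^*$ form the submanifold $S=r^{-1}(0)$. Both $\operatorname{dist}(x,S)$ and $\|\operatorname{grad}f(x)\|$ are comparable to $\|r(x)\|$.

**Definition 2.3.** Let $x\in S$ be near $x^*$ and let $v\in T_xS$ be small. We call $S$ *invariant* if, for all such $x$ and $v$,
$$R_x(v)\in S,\qquad \mathcal T_v(T_xS)\subset T_{R_x(v)}S.$$
For an integer $q\ge2$, we say that $S$ has *contact of order $q$* at $x^*$ if
$$\operatorname{dist}(R_x(v),S)=O\big((\operatorname{dist}(x,x^*)+\|v\|)^q\big).$$

By Taylor's theorem, contact of order $2$ always holds.

### 2.1 Wolfe conditions and BFGS scheme

Write $g_k=\operatorname{grad}f(x_k)$ and $x_{k+1}=R_{x_k}(\eta_k)$, where $\eta_k$ is a descent direction. For $0<b_1<b_2<1$, the strong Wolfe conditions are
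$$f(x_{k+1})\le f(x_k)+b_1\langle g_k,\eta_k\rangle,\qquad |\langle g_{k+1},\mathrm DR_{x_k}(\eta_k)\eta_k\rangle|\le b_2|\langle g_k,\eta_k\rangle|. \tag{2.1}$$
We use the scheme of Huang, Gallivan and Absil [7]. It requires that $\mathcal T_k=\mathcal T_{\eta_k}$ be an isometry satisfying the *locking condition*
$$\mathcal T_k\eta_k=\beta_k\,\mathrm DR_{x_k}(\eta_k)\eta_k,\qquad \beta_k>0. \tag{2.2}$$
With $s_k=\mathcal T_k\eta_k$, $y_k=\beta_k^{-1}g_{k+1}-\mathcal T_kg_k$ and $\hat B_k=\mathcal T_kB_k\mathcal T_k^{-1}$, the update is
$$B_{k+1}=\hat B_k-\frac{\hat B_ks_ks_k^T\hat B_k}{\langle s_k,\hat B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}. \tag{2.3}$$
If $\mathcal T_k$ is the differentiated retraction and is isometric, this is the scheme (2.13) of [18]. For $R_x(v)=x+v$ and $\mathcal T=\mathrm{id}$ it is the classical BFGS update.

## 3 BFGS Method on Riemannian Manifolds

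### 3.1 The algorithm

---

**Algorithm: Riemannian BFGS method**

**Input:** $x_0\in\mathcal M$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise put $H_k=B_k^{-1}$ and $p_k=-H_kg_k$.

**Step 2:** Choose $\alpha_k>0$ so that $\eta_k=\alpha_kp_k$ satisfies (2.1). Put $x_{k+1}=R_{x_k}(\eta_k)$.

**Step 3:** Compute $B_{k+1}$ by (2.3), increase $k$ by one and return to Step 1.

---

The line search *prefers unit steps* if $b_1<1/2$ and $\alpha_k=1$ is chosen whenever it satisfies (2.1). A run *converges to $x^*$* if it is infinite, $x_k\to x^*$ and $\|\eta_k\|\to0$. For the classical method the last condition is redundant.

### 3.2 Trace and determinant identities

Define
$$\gamma_k=\langle g_k,H_kg_k\rangle,\qquad \delta_k=-\langle g_k,\eta_k\rangle=\alpha_k\gamma_k,\qquad D_k=\langle y_k,s_k\rangle.$$
By (2.2), $D_k$ is the change in the derivative of $t\mapsto f(R_{x_k}(t\eta_k))$ between $0$ and $1$. Hence
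$$(1-b_2)\delta_k\le D_k\le2\delta_k, \tag{3.1}$$
and every $B_k$ is positive definite. Since $B_k\eta_k=-\alpha_kg_k$, formula (2.3) and the standard determinant formula read
$$B_{k+1}=\mathcal T_k\tilde B_k\mathcal T_k^T+\frac{y_ky_k^T}{D_k},\qquad \tilde B_k:=B_k-\frac{g_kg_k^T}{\gamma_k}\succeq0,\qquad \frac{\det B_k}{\det B_{k+1}}=\frac{\delta_k^2}{D_k\gamma_k}. \tag{3.2}$$
We need a second identity, which holds for inexact line searches as well. Put
$$u_k=\frac{H_kg_k}{\gamma_k}=-\frac{\eta_k}{\delta_k},\qquad Q_k=H_k-\gamma_ku_ku_k^T\succeq0,\qquad v_{k+1}=u_{k+1}-\beta_k^{-1}\mathcal T_ku_k.$$

**Lemma 3.1.** *As long as the algorithm does not stop,*
$$\operatorname{tr}Q_{k+1}+\gamma_{k+1}\|v_{k+1}\|^2=\operatorname{tr}Q_k+D_k\|u_k\|^2. \tag{3.3}$$

*Proof.* Expansion shows that for any vector $w$,
$$(I-wg_j^T)H_j(I-g_jw^T)=Q_j+\gamma_j(w-u_j)(w-u_j)^T. \tag{3.4}$$
Identify the two tangent spaces by $\mathcal T_k$. The inverse update is $H_{k+1}=EH_kE^T+s_ks_k^T/D_k$, where $E=I+\delta_ku_ky_k^T/D_k$. Let
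$$F=I-\beta_k^{-1}u_kg_{k+1}^T=I-u_k(g_k+y_k)^T.$$
Then $Fu_k=(D_k/\delta_k)u_k$, so $FE=I-u_kg_k^T$ and $Fs_k=-D_ku_k$. Therefore $FH_{k+1}F^T=Q_k+D_ku_ku_k^T$. Apply (3.4) with $j=k+1$ to the left side and take traces. □

## 4 Convergence Analysis

Throughout this section we make two assumptions, in addition to isometry and (2.2).

**Assumption A:** $x^*$ is a local minimizer satisfying the PL inequality.

**Assumption B:** $\mathcal T_v$ is Lipschitz in $(x,v)$ near $(x^*,0)$.

We normalize $f(x^*)=0$ and take $r$ from Lemma 2.2. We may assume $m\ge1$, since otherwise the algorithm stops once it is near $x^*$. A smooth orthonormal frame identifies the tangent spaces near $x^*$ with $\mathbb R^n$. In this frame
$$\mathcal T_k=I+O(\|\eta_k\|),\qquad \beta_k=1+O(\|\eta_k\|).$$
Let $J(x)=\mathrm Dr(x)$, $J_k=J(x_k)$, $r_k=r(x_k)$ and $d_k=\|r_k\|$. Then $g_k=J_k^Tr_k$, and $d_k$ decreases.

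Constants written $C$ or $c$, and those in $O(\cdot)$, may depend on the problem, on $R,\mathcal T,q$ and on $b_1,b_2$, but not on the run. Constants written $C'$ may depend on the run. For a convergent run we freely discard finitely many iterations and renumber.

For such a run let $\omega_k=\sup_{j\ge k}\operatorname{dist}(x_j,x^*)$. Let $\xi_k$ be the coordinates of $x_k$ in a chart centered at $x^*$ whose differential there is the identity in our frame. For large $k$, Taylor's theorem gives
$$\|\eta_k\|\le C\omega_k,\qquad \xi_{k+1}-\xi_k=\eta_k+O(\omega_k\|\eta_k\|). \tag{4.1}$$

When we assume invariance, we set $\sigma_k=0$. When we assume contact of order $q$, we set $\sigma_k=\omega_k^{q-2}$. For $q=2$ this means $\sigma_k=1$, and Lemmas 4.1 and 4.2 then need no convergence assumption. Define
$$\nu_k=d_k(d_k+\sigma_k),\qquad h_k=\sqrt{\nu_k}\,\|\eta_k\|,\qquad a_k=\frac{h_k^2}{\delta_k},$$
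$$t_k=\frac{d_k^2}{\gamma_k},\qquad \chi_k=\frac{\delta_k}{d_k\sqrt{D_k}},\qquad \ell_k=\frac{b_1\delta_k}{d_k^2}.$$
The sequence $\nu_k$ is nonincreasing. The first Wolfe condition gives
$$d_{k+1}^2\le(1-2\ell_k)d_k^2,\qquad\text{so}\qquad \ell_k\le\tfrac12,\quad d_{k+1}\le e^{-\ell_k}d_k. \tag{4.2}$$
The next lemma shows that $a_k$ measures how far a step is from a step on a convex quadratic.

**Lemma 4.1.** *Suppose that $x_k$ is near $x^*$, that $\eta_k$ is small, and that $h_k\le d_k$. Put $z_k=J_k\eta_k$. Then*
$$\|z_k\|+\|J_{k+1}s_k\|\le Cd_k,\qquad \big|\sqrt{D_k}-\|z_k\|\big|\le Ch_k,\qquad \|y_k-J_{k+1}^Tz_k\|\le Ch_k. \tag{4.3}$$

*Proof.* Let $\Phi(x,w,t)=r(R_x(tw))$, and let $\Pi_x$ be the orthogonal projector onto $\ker J(x)$. Choose $\bar x\in S$ within $Cd_k$ of $x_k$, and put $w=\eta_k/\|\eta_k\|$. We claim that
$$\|\partial_t^2\Phi(\bar x,\Pi_{\bar x}w,t)\|\le C\sigma_k\qquad(0\le t\le\|\eta_k\|).$$
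Under invariance the function being differentiated is zero. Under contact of order $q$, it is a smooth function of $(\bar x,t)\in S\times\mathbb R$ that vanishes to order $q$ at $(x^*,0)$, uniformly in $w$. Its second derivative therefore vanishes to order $q-2$, which proves the claim.

Let $\rho(t)=r(R_{x_k}(t\eta_k))$ and $\Lambda=\max_{[0,1]}\|\rho''\|$. Since $\|w-\Pi_{\bar x}w\|\le C(\|J_kw\|+d_k)$ and $\partial_t^2\Phi$ is Lipschitz,
$$\Lambda\le C\big(h_k^2/d_k+\|z_k\|\|\eta_k\|\big).$$
Both $r_{k+1}-r_k$ and $\rho'(1)$ are within $\Lambda$ of $\rho'(0)=z_k$. Thus $\|z_k\|\le2d_k+\Lambda$, which gives $\|z_k\|\le Cd_k$ for small $\eta_k$. As $d_k\|\eta_k\|\le h_k\le d_k$, we obtain
$$\Lambda d_k\le C(h_k^2+\|z_k\|h_k),\qquad \Lambda\le Ch_k.$$
By (2.2), $J_{k+1}s_k=\beta_k\rho'(1)$, and the first estimate follows. Next,
$$D_k=\langle r_{k+1}-r_k,z_k\rangle+\langle r_{k+1},\rho'(1)-z_k\rangle=\|z_k\|^2+O(h_k^2+\|z_k\|h_k).$$
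Considering $\|z_k\|\ge h_k$ and $\|z_k\|<h_k$ separately gives the second estimate. The third follows from $y_k=J_{k+1}^T(r_{k+1}-r_k)+O(d_k\|\eta_k\|)$. □

Put $G_k=J_k^TJ_k+\Pi_{x_k}$. These matrices are uniformly positive definite, depend smoothly on $x_k$, and satisfy $J_kG_k^{-1}J_k^T=I_m$. Define
$$\psi_k=\operatorname{tr}(G_k^{-1}B_k)-\log\det(G_k^{-1}B_k).$$
Considering eigenvalues, we see that
$$\psi_k\ge1,\qquad \operatorname{tr}(G_k^{-1}B_k)\le2\psi_k,\qquad \|H_k\|\le Ce^{\psi_k}. \tag{4.4}$$

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1,*
$$\psi_{k+1}+(t_k-1-\log t_k)+2|\log\chi_k|\le(1+C\|\eta_k\|)\psi_k+C(\sqrt{a_k}+a_k). \tag{4.5}$$

*Proof.* We have $\operatorname{tr}(G_k^{-1}\tilde B_k)=\operatorname{tr}(G_k^{-1}B_k)-t_k$ and $\mathcal T_k^TG_{k+1}^{-1}\mathcal T_k\preceq(1+C\|\eta_k\|)G_k^{-1}$. By (3.1) and (4.3),
$$\langle y_k,G_{k+1}^{-1}y_k\rangle/D_k\le(1+C\sqrt{a_k})^2.$$
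By (3.2), $\det B_k/\det B_{k+1}=t_k\chi_k^2$, while $\log\det G_k$ changes by $O(\|\eta_k\|)$. Together with (3.2) and (4.4), these facts give (4.5) with $-2\log\chi_k$ in place of $2|\log\chi_k|$.

Finally, $\delta_k=-\langle r_k,z_k\rangle$ implies $\chi_k\le\|z_k\|/\sqrt{D_k}\le1+C\sqrt{a_k}$. So the two versions differ by $O(\sqrt{a_k})$. □

We have no pointwise bound on $a_k$ yet. The central step is to show that it is small on average.

**Lemma 4.3.** *There are $\varepsilon_1,c>0$ with the following property. Suppose that a run converges to $x^*$ and that, for some $0<\varepsilon\le\varepsilon_1$,*
$$\nu_k\omega_k^2\le\varepsilon^2d_k^2\quad\text{for all large }k. \tag{4.6}$$
*Then $h_k\le d_k$ for large $k$, and*
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\big(a_k+(\nu_k-\nu_{k+1})\operatorname{tr}Q_k\big)\le C\varepsilon, \tag{4.7}$$
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}t_k\le C,\qquad \liminf_{N\to\infty}\frac1N\sum_{k<N}\ell_k\ge c. \tag{4.8}$$
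*The constants $C$ and $c$ do not depend on $\varepsilon$.*

*Proof.* We may assume that (4.1) and (4.6) hold for all $k$. Then $\omega_k\le\varepsilon$ and $h_k\le C\varepsilon d_k\le d_k$ if $\varepsilon_1$ is small. Let $A_N=\sum_{k<N}a_k$.

Lemma 4.1 gives $\|y_k\|^2/D_k\le C(1+a_k)$. Taking traces in (3.2) and summing, we get
$$\operatorname{tr}B_N+\sum_{k<N}t_k\le C'+C(N+A_N). \tag{4.9}$$
Now multiply (3.3) by $\nu_{k+1}$ and sum. Since $\nu_{k+1}D_k\|u_k\|^2\le2a_k$,
$$\sum_{k=1}^N\nu_k\gamma_k\|v_k\|^2+\sum_{k<N}(\nu_k-\nu_{k+1})\operatorname{tr}Q_k\le C'+2A_N. \tag{4.10}$$

To bound $A_N$, note that $a_k=-\nu_k\langle\eta_k,u_k\rangle=\nu_k\|\eta_k\|\|u_k\|$. Put
$$W_k=\sum_{j=k}^{N-1}\nu_j(\xi_{j+1}-\xi_j).$$
Because $\nu_j$ is nonincreasing, Abel's inequality gives $\|W_k\|\le C\nu_k\omega_k$. By (4.1) and summation by parts,
$$A_N\le C\varepsilon A_N-\langle W_0,u_0\rangle-\sum_{k=1}^{N-1}\langle W_k,u_k-u_{k-1}\rangle.$$
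Here $\|u_k-u_{k-1}\|\le\|v_k\|+C\|\eta_{k-1}\|\|u_{k-1}\|$, and (4.6) gives
$$\nu_k\omega_k\|v_k\|\le\varepsilon\sqrt{\nu_k\gamma_k}\,\|v_k\|\sqrt{t_k}\le\varepsilon(\nu_k\gamma_k\|v_k\|^2+t_k).$$
With (4.9) and (4.10), this yields
$$A_N\le C'+C\varepsilon(N+A_N).$$
For small $\varepsilon_1$ we conclude that $A_N\le C'+C\varepsilon N$. This proves (4.7) and the first part of (4.8).

It also gives $\det B_N\le C'N^n$ by (4.9). By (3.1) and (3.2),
$$\prod_{k<N}t_k\ell_k\ge\big(b_1(1-b_2)\big)^N\frac{\det B_0}{\det B_N}.$$
By the arithmetic–geometric mean inequality, the product of the averages of $t_k$ and of $\ell_k$ has lower limit at least $b_1(1-b_2)$. The second part of (4.8) follows. □

By (4.2) and (4.8), $d_k$ decays geometrically. This does not yet control the motion along $S$, which the next lemma does in the invariant case.

**Lemma 4.4.** *If $S$ is invariant, every run converging to $x^*$ satisfies $\sum_k\|\eta_k\|<\infty$.*

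*Proof.* Here $\nu_k=d_k^2$, so (4.6) holds for every $\varepsilon>0$. Thus (4.8) holds, and the sum in (4.7) is $o(N)$.

We first show that for every $w\in\mathbb R^n$,
$$\|J_kw\|\le(1+C\|\eta_k\|)\big(\|J_{k+1}\mathcal T_kw\|+Cd_k\|w\|\big). \tag{4.11}$$
Write $w=w'+w''$ with $w'=\Pi_{x_k}w$. Then $\|w''\|\le C\|J_kw\|$, so
$$J_{k+1}\mathcal T_kw''=J_kw+O(\|\eta_k\|\|J_kw\|).$$
Take $\bar x\in S$ within $Cd_k$ of $x_k$. By (4.3), projection onto $T_{\bar x}S$ changes $\eta_k$ by $O(d_k)$. It changes $w'$ by $O(d_k\|w\|)$. The matrix $J(R_x(v))\mathcal T_v$ is Lipschitz in $(x,v)$, and by invariance it annihilates $T_xS$ when $x\in S$ and $v\in T_xS$. Hence $J_{k+1}\mathcal T_kw'=O(d_k\|w\|)$, and (4.11) follows.

For a constant $\tau>0$ to be fixed, let $\zeta_k$ be the square root of the least eigenvalue of $J_k^TJ_k+\tau B_k$. Since $\langle g_k,w\rangle^2/\gamma_k\le t_k\|J_kw\|^2$, formula (3.2) gives
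$$\|J_kw\|^2+\tau\langle w,B_kw\rangle\le(1+\tau t_k)\big(\|J_kw\|^2+\tau\langle\mathcal T_kw,B_{k+1}\mathcal T_kw\rangle\big).$$
Combining this with (4.11), we obtain
$$\zeta_k\le\pi_k(\zeta_{k+1}+Cd_k),\qquad \pi_k:=(1+C\|\eta_k\|)\sqrt{1+\tau t_k}. \tag{4.12}$$
Moreover, $w=Q_kB_kw+\langle g_k,w\rangle u_k$, and $Q_k\preceq H_k$ implies $\|Q_kB_kw\|^2\le\operatorname{tr}Q_k\,\langle w,B_kw\rangle$. The Cauchy–Schwarz inequality gives $\zeta_k^{-2}\le\tau^{-1}\operatorname{tr}Q_k+d_k^2\|u_k\|^2$, that is,
$$\frac{d_k^2}{\zeta_k^2}\le\frac{d_k^2\operatorname{tr}Q_k}{\tau}+\frac{b_1a_k}{\ell_k}. \tag{4.13}$$

Using (4.8), fix $\tau$ so small that the averages of $\log\pi_k$ have upper limit at most $c/3$. Put
$$F_N=\sum_{k<N}(\ell_k-\log\pi_k-c/3).$$
Then $\liminf F_N/N\ge c/3$ and $F_{N+1}-F_N\le1/2$. Call $k$ *good* if $F_N\ge F_k$ for all $N\ge k$. For each integer $i\ge1$, the last index $k$ with $F_k\le i$ is good. These indices are distinct and at most $C'i$. So the good indices have positive lower density.

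At a good index $\ell_k\ge c/3$, and hence $\nu_k-\nu_{k+1}\ge2cd_k^2/3$. By (4.13) and the $o(N)$ bound in (4.7), there is a good index $j$ at which $d_j/\zeta_j$ is as small as we please.

For $k\ge j$ let $P_k=\pi_j\cdots\pi_k$. Since $F_{k+1}\ge F_j$, (4.2) gives
$$P_kd_k\le Cd_je^{-c(k-j)/3}.$$
Iterating (4.12) now yields $\zeta_j\le P_k\zeta_{k+1}+Cd_j$. Our choice of $j$ therefore ensures $P_k\zeta_{k+1}\ge\zeta_j/2$. Finally, $B_{k+1}s_k=y_k$ and (4.3) give
$$\zeta_{k+1}^2\|s_k\|^2\le\|J_{k+1}s_k\|^2+\tau D_k\le Cd_k^2.$$
Thus $\|\eta_k\|\le CP_kd_k/\zeta_j$, which is summable. □

We now prove the main result.

**Theorem 4.5.** *Let Assumptions A and B hold, and let $S$ have contact of order $q$ at $x^*$ (one may always take $q=2$). There is $\varepsilon_0>0$, independent of $x_0$ and $B_0$, with the following property. Suppose that a run converges to $x^*$ and that either*

(i) *$S$ is invariant, or*

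(ii) $\displaystyle\limsup_{k\to\infty}\operatorname{dist}(x_k,x^*)^q/\|g_k\|<\varepsilon_0$.

*Then $B_k$ and $B_k^{-1}$ are bounded, $\operatorname{dist}(x_k,x^*)\le C'\|g_k\|$, and the convergence is R-linear. If the line search prefers unit steps, then $\alpha_k=1$ for all large $k$ and*
$$\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0.$$

*Proof.* Fix a small $\varepsilon\le\varepsilon_1$, to be specified below. In case (i), (4.6) holds and $\sum\|\eta_k\|<\infty$ by Lemma 4.4.

In case (ii), monotonicity of $d_k$ gives $\omega_k^q\le C\varepsilon_0d_k$ for large $k$. Since $\nu_k\omega_k^2/d_k^2=\omega_k^2+\omega_k^q/d_k$, condition (4.6) holds if $\varepsilon_0$ is small in terms of $\varepsilon$. Then $d_k$ and $\omega_k$ decay geometrically, and again $\sum\|\eta_k\|<\infty$.

In both cases we may assume that $\prod_k(1+C\|\eta_k\|)\le2$. From (4.5), (4.7) and the Cauchy–Schwarz inequality,
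$$\limsup_{N\to\infty}\psi_N/N\le C\sqrt\varepsilon.$$
Since $H_{k+1}\succeq s_ks_k^T/D_k$, we have
$$a_k\le2\nu_k\|H_{k+1}\|\le Cd_ke^{\psi_{k+1}}.$$
With (4.2) and (4.8) this gives $\limsup k^{-1}\log a_k\le C\sqrt\varepsilon-c$. Choose $\varepsilon$ so that the right side is negative. Then $a_k$ decays geometrically, and a second use of (4.5) shows that
$$\sup_k\psi_k<\infty,\qquad t_k\to1,\qquad \chi_k\to1.$$

By (4.4), $B_k$ and $H_k$ are bounded. Therefore $d_k\|\eta_k\|\le C'\delta_k$. Since $b_1\delta_k\le d_k(d_k-d_{k+1})$, we get
$$\|\eta_k\|\le C'(d_k-d_{k+1}). \tag{4.14}$$
Summing gives $\operatorname{dist}(x_k,x^*)\le C'd_k$. So this distance is comparable to $d_k$, and the first assertions follow.

By (4.3), $\|z_k\|/\sqrt{D_k}\to1$. Hence
$$\frac{\|J_kp_k\|}{d_k}=\frac{\|z_k\|}{\sqrt{D_k}}\cdot\frac1{t_k\chi_k}\to1,\qquad \frac{\langle r_k,J_kp_k\rangle}{d_k^2}=-\frac1{t_k}\to-1.$$
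Thus $r_k+J_kp_k=o(d_k)$. As $\|p_k\|\le C'd_k$, we obtain $r(R_{x_k}(p_k))=o(d_k)$.

At $t=1$, both the value and the derivative of $f(R_{x_k}(tp_k))$ are therefore $o(d_k^2)$. At $t=0$ they are $d_k^2/2$ and $-(1+o(1))d_k^2$. If $b_1<1/2$, the unit step satisfies (2.1) for all large $k$. A line search that prefers unit steps then takes it, and $d_{k+1}=o(d_k)$. □

The theorem exhibits a gap: for every run converging to $x^*$, the upper limit in (ii) is either zero or at least $\varepsilon_0$. By the argument for (4.14), it is zero exactly when $B_k$ and $B_k^{-1}$ stay bounded.

The next result assumes neither convergence nor invariance, and $B_0$ need not approximate the Hessian.

**Theorem 4.6.** *Let Assumptions A and B hold. For each $K\ge1$ there is a neighborhood $\mathcal U$ of $x^*$ with the following property. Suppose that $x_0\in\mathcal U$, that $K^{-1}I\preceq B_0\preceq KI$, and that $f(x_k)\ge f(x^*)$ for all $k$, which is automatic for a global minimizer. Then the run either stops at a point of $S$, or converges to a point of $S$ and satisfies the conclusions of Theorem 4.5 there.*

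*Proof.* Take $\sigma_k=1$. There is a bound $\psi_0\le\Psi$ depending only on $K$ and the problem. Write $C_K$ for constants with the same dependence. We show by induction that $x_k$ stays near $x^*$ and that $\psi_k\le\Psi+1$.

Suppose this holds up to index $k$, and let $j\le k$. By (4.4), $d_j\|\eta_j\|\le C_K\delta_j$. Also $b_1\delta_j\le d_j^2/2$, so $\|\eta_j\|\le C_Kd_j$. Thus $x_{j+1}$ lies in the domain of $r$, and (4.14) holds with the constant $C_K$. The total length of the steps is at most $C_Kd_0$, so the iterates stay near $x^*$.

By smoothness and (3.1), $\delta_j\le C\|\eta_j\|^2$. Hence $d_j\le C_K\|\eta_j\|$, and (4.14) gives $d_{j+1}\le(1-1/C_K)d_j$. Moreover $a_j\le C_Kd_j$, and $h_j\le d_j$ if $\mathcal U$ is small. Summing (4.5) gives
$$\psi_{k+1}\le\Psi+C_K\sqrt{d_0}\le\Psi+1$$
for small $\mathcal U$. This completes the induction.

If the run stops, it does so on $S$. Otherwise it converges to some $\bar x\in S$, with $\operatorname{dist}(x_k,\bar x)\le C_Kd_k$. Theorem 4.5(ii) applies at $\bar x$ with $q=2$. □

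## 5 Examples

### 5.1 Trace optimization on the Stiefel manifold

Let $A$ be symmetric with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and suppose that $\lambda_p>\lambda_{p+1}$. We minimize $f(X)=-\operatorname{tr}(X^TAX)$ subject to $X^TX=I_p$, with the Euclidean metric.

The global minimizers form the manifold $S=\{X^*O:O^TO=I_p\}$. Tangent vectors at $X$ have the form $X\Omega+X_\perp K$, where $\Omega$ is skew and $X_\perp$ is an orthonormal complement. For $X\in S$, the space $T_XS$ is given by $K=0$, and the Hessian quadratic form is
$$2\operatorname{tr}(KX^TAXK^T)-2\operatorname{tr}(K^TX_\perp^TAX_\perp K)\ge2(\lambda_p-\lambda_{p+1})\|K\|^2.$$
The Hessian is positive definite transversally to $S$, so Taylor's theorem gives Assumption A. We consider two implementations.

(a) *The exponential map with parallel translation.* The set $S$ is the fixed point set of the isometry $X\mapsto(2X^*X^{*T}-I)X$. It is therefore totally geodesic, and so invariant.

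(b) *The retraction $Y=R_X(v)=\operatorname{qf}(X+v)$ used in [18], with a transport from [7].* Choose $X_\perp$ smoothly near $X^*$. First map $X\Omega+X_\perp K$ to $Y\Omega+Y_\perp K$. Then apply the plane rotation taking the image of $v$ to the direction of $\mathrm DR_X(v)v$.

This transport is isometric and satisfies (2.2). For small $v$, the rotation is smooth in $X$ and in the polar coordinates of $v$, and equals the identity at radius zero. This gives Assumption B. For $X\in S$ and $v=X\Omega$, we have $Y=X\operatorname{qf}(I+\Omega)\in S$, and both vectors defining the rotation lie in $T_YS$. Hence $S$ is invariant.

**Corollary 5.1.** *Suppose that $\lambda_p>\lambda_{p+1}$ and that the line search prefers unit steps. With implementation (a) or (b), every run converging to the global minimizer $X^*$ does so Q-superlinearly, for any initial point and matrix.*

The nonisometric projection transport used in the experiments of [18] is not covered by this corollary.

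### 5.2 A polynomial with linear convergence

We now show that, without invariance, condition (ii) cannot be dropped. It cannot even be replaced by finiteness of the upper limit.

**Theorem 5.2.** *Let $0<b_1<b_2<1$ and $0<\lambda_0<1$. There are an integer $q\ge2$, a homogeneous polynomial map $\phi:\mathbb R^2\to\mathbb R^2$ of degree $q$, and $\kappa>0$ with the following property. On*
$$f(z,w)=\kappa\|z-\phi(w)\|^2,\qquad (z,w)\in\mathbb R^2\times\mathbb R^2,$$
*the classical BFGS method has a run in which every $\alpha_k$ equals $1$, every step satisfies (2.1), and $x_k\to0$. For some $\lambda\in(\lambda_0,1)$,*
$$f(x_{k+1})=\lambda f(x_k)>0,\qquad \frac{\|x_{k+1}\|}{\|x_k\|}\to\lambda^{1/(2q)},$$
*and $\|x_k\|^q/\|g_k\|$ has a finite positive limit.*

This function satisfies $\|\nabla f\|^2\ge4\kappa f$ everywhere. Its minimizers form the graph of $\phi$, which has contact of order $q$ at the origin.

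*Proof.* We construct a self-similar run and then fit a polynomial to it. The notation is local to this proof.

*Step 1: parameters.* Fix a nondegenerate compact interval $\mathcal I\subset(\max\{0.9,\lambda_0,\sqrt{1-b_2}\},1)$. For $\lambda\in\mathcal I$ and even integers $0<j<q/4$, put
$$\mu_1=\bar\mu_2=\sqrt\lambda\,e^{2\pi\mathrm ij/q},\qquad \mu_3=\bar\mu_4=\lambda^{1/(2q)}e^{2\pi\mathrm i/q},\qquad \nu_a=\lambda/\mu_a,\qquad \theta=\lambda^{2-2/q}.$$
We require
$$|1-\mu_1|^2=\theta,\qquad\text{that is,}\qquad 2\cos(2\pi j/q)=(1+\lambda-\theta)/\sqrt\lambda. \tag{5.1}$$
As $q\to\infty$, the last expression tends uniformly to $(1+\lambda-\lambda^2)/\sqrt\lambda$. This function is strictly decreasing on $\mathcal I$, with values in $(1,1.2)$. By the intermediate value theorem, (5.1) has a solution $(j,\lambda)$ for every large even $q$. Moreover, $\operatorname{Im}\mu_1$ stays bounded away from zero.

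Define
$$P_1(t)=(t-\mu_1)(t-\mu_2)=t^2-(1+\lambda-\theta)t+\lambda,$$
$$P_2(t)=(t-\mu_3)(t-\mu_4),\qquad P_3(t)=(t-\nu_3)(t-\nu_4),\qquad V=P_3/P_2,$$
$$F(t)=\theta tP_2(t)-(t-\lambda)P_3(t).$$
As $q\to\infty$, the coefficients of $F$ approach those of $\lambda^2t(t-1)^2-(t-\lambda)^3$, uniformly on $\mathcal I$. At $t=\sqrt\lambda,\,1,\,2$, this limiting polynomial has the values
$$\lambda^{3/2}(1-\sqrt\lambda)^2(\lambda+\sqrt\lambda-1)>0,\qquad -(1-\lambda)^3<0,\qquad 2\lambda^2-(2-\lambda)^3>0.$$
The leading coefficient of $F$ is negative. So for large $q$, *$F$ has three distinct real roots, all greater than $\sqrt\lambda$.*

*Step 2: the steps.* Define $s=(s_1,\dots,s_4)$ by the partial fraction expansion
$$W(t):=\frac{1-t-V(t)}{P_1(t)}=\sum_{a=1}^4\frac{s_a}{t-\mu_a}.$$
Expanding at infinity, and using $V(0)=\theta$ at $t=0$, we find
$$\sum s_a=-1,\qquad \sum(\lambda-\mu_a)s_a=1-\theta,\qquad \sum\nu_as_a=\theta-1. \tag{5.2}$$
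Since $P_1(t)+(t-\lambda)(1-t)=\theta t$,
$$F(t)=P_1(t)P_2(t)\big(1+(t-\lambda)W(t)\big). \tag{5.3}$$
In particular $s_1\ne0$, since otherwise $F$ would have the nonreal root $\mu_1$.

Identify $\mathbb R^4$ with $\{(z,\bar z,w,\bar w):z,w\in\mathbb C\}$. We represent covectors and symmetric forms by the bilinear pairing, so transposes involve no conjugation. The BFGS formulas are unchanged by this choice of coordinates. Put
$$M=\operatorname{diag}(\mu_a),\qquad N=\operatorname{diag}(\nu_a)=\lambda M^{-1},\qquad g=(1,1,1,1)^T,\qquad y=Ng-g.$$
The vector $s$ belongs to our real space, and (5.2) gives $g^Ts=-1$ and $y^Ts=\theta$.

*Step 3: the matrix.* We construct a real symmetric form $B$ such that
$$Bs=-g,\qquad \lambda^{-1}NBN=B-gg^T+yy^T/\theta. \tag{5.4}$$
For $\{a,b\}\ne\{1,2\}$, the second equation determines
$$\theta B_{ab}=\frac{\theta-(1-\nu_a)(1-\nu_b)}{1-\nu_a\nu_b/\lambda}=\lambda-\mu_b+\frac{P_1(\mu_b)}{\mu_b-\nu_a}.$$
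By (5.1), it places no condition on $\tau:=\theta B_{12}=\theta B_{21}$. The form is real on our space when $\tau$ is real.

Comparing residues at $\mu_3$ and $\mu_4$ gives
$$\sum_{b=3,4}\frac{P_1(\mu_b)s_b}{\mu_b-t}=V(t)-1.$$
By (5.2), it follows that $\theta(Bs)_a=V(\nu_a)-\theta=-\theta$ for $a=3,4$. Since $\nu_2=\mu_1$, the same calculation gives
$$\theta(Bs)_2=V(\mu_1)-\theta+(\tau-\lambda+\mu_1)s_1.$$
We therefore take
$$\tau=\lambda-\mu_1-\frac{V(\mu_1)}{s_1}=\lambda-\mu_1-(\mu_1-\bar\mu_1)\frac{\zeta}{1-\zeta},\qquad \zeta:=\frac{V(\mu_1)}{1-\mu_1}\ne1.$$
On the circle $|t|=\sqrt\lambda$ we have $|t-\lambda/\bar\mu|=\sqrt\lambda\,|t-\mu|/|\mu|$ for $\mu\neq0$. Thus $|V(\mu_1)|=\sqrt\theta$, and $|\zeta|=1$ by (5.1). Consequently $\operatorname{Re}(\zeta/(1-\zeta))=-1/2$, and $\tau$ is real. The first component of $Bs=-g$ follows from the second by conjugation. This proves (5.4).

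*Step 4: positive definiteness.* Let $E=I-sy^T/\theta$ and $L=\sqrt\lambda\,M^{-1}E$. Since $E^Ty=0$ and $(B-gg^T)s=0$, (5.4) gives
$$B=L^TBL+gg^T.$$
The rank-one determinant formula, (5.2) and (5.3) give
$$\det(M-tE)=P_1P_2\Big(1+\frac t\theta\sum_a\frac{(\nu_a-1)s_a}{\mu_a-t}\Big)=\frac{P_1P_2}{\theta}\big(1+(t-\lambda)W\big)=\frac{F(t)}\theta.$$
So the eigenvalues of $L$ are $0$ and $\sqrt\lambda/t$, where $t$ runs over the roots of $F$. They all lie in $[0,1)$. Hence
$$v^TBv=\sum_{k\ge0}(g^TL^kv)^2$$
for every $v$ in our real space.

If this sum vanished for some $v\ne0$, then $\ker g^T$ would contain a nonzero $L$-invariant subspace, and so an eigenvector $v$ of $L$. The eigenvalue cannot be $0$, since the corresponding eigenvector is $s$. Thus $Mv=tEv$ for a real $t>0$. From $y^TE=0$ we get
$$0=y^TMv=\lambda g^Tv-g^TMv=-t\,g^TEv=-t\,y^Tv/\theta.$$
Then $Ev=v$ and $Mv=tv$. This is impossible because $M$ has no real eigenvalue. So $B$ is positive definite.

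*Step 5: the polynomial.* Put $x_0=(M-I)^{-1}s=(z_0,\bar z_0,w_0,\bar w_0)$. As $q\to\infty$, $z_0=(\zeta-1)/(\mu_1-\bar\mu_1)$ stays bounded. On the other hand,
$$2\operatorname{Re}(z_0+w_0)=-W(1)=\frac{|1-\nu_3|^2}{\theta|1-\mu_3|^2}\ge cq^2$$
for some $c>0$ depending only on $\mathcal I$. We can therefore fix $q$ so large that $w_0\ne0$ and
$$\kappa^{-1}:=\operatorname{Re}z_0+q^{-1}\operatorname{Re}w_0\ge(1-\lambda)^{-1}. \tag{5.5}$$
Let $j_1=j$ and $j_2=j-q$. Choose $c_1,c_2\in\mathbb C$ with
$$c_1+c_2=z_0-\kappa^{-1},\qquad j_1c_1+j_2c_2=-w_0,$$
and define
$$\phi(w)=\sum_{a=1}^2c_a(w/w_0)^{(q+j_a)/2}(\bar w/\bar w_0)^{(q-j_a)/2},\qquad f=\kappa|z-\phi(w)|^2.$$
All exponents are nonnegative integers. Since $\phi(\mu_3w)=\mu_1\phi(w)$, we have $f(Mx)=\lambda f(x)$.

At $x_0$ the residual $z_0-\phi(w_0)$ equals $\kappa^{-1}$, so $f(x_0)=\kappa^{-1}$. Also
$$\operatorname{Re}\mathrm D\phi(w_0)[w_0]=-\operatorname{Re}w_0,\qquad \mathrm D\phi(w_0)[\mathrm iw_0]=-\mathrm iw_0.$$
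Hence $\mathrm Df(x_0)[\dot z,\dot w]=2\operatorname{Re}(\dot z+\dot w)$, which is the covector $g$.

Set $x_k=M^kx_0$ and $B_k=\lambda^{-k}N^kBN^k$. The gradient at $x_k$ is $N^kg$, and $x_{k+1}-x_k=M^ks$. By (5.4), this is a BFGS run with unit steps and $\delta_k=\lambda^k$. By (5.5) and the choice of $\mathcal I$,
$$f(x_k)-f(x_{k+1})\ge\delta_k,\qquad |g_{k+1}^T(x_{k+1}-x_k)|=(1-\theta)\delta_k\le b_2\delta_k.$$
So (2.1) holds. Finally, $\|x_k\|$ and $\|g_k\|$ are asymptotic to positive multiples of $\lambda^{k/(2q)}$ and $\lambda^{k/2}$, respectively. The remaining assertions follow. □

A linear change of variables makes $B_0=I$ in this example. The construction needs large $q$, so it does not decide whether (ii) is sharp for $q=2$. We also do not claim that the slow run is stable under perturbation.

## References

[1] P.-A. Absil, R. Mahony and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, NJ, 2008.

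[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989) 727–739.

[3] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002) 693–701.

[4] Y.-H. Dai, A perfect example for the BFGS method, *Math. Program.* 138 (2013) 501–530.

[5] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

[6] D. Gromoll and W. Meyer, On differentiable functions with isolated critical points, *Topology* 8 (1969) 361–369.

[7] W. Huang, K.A. Gallivan and P.-A. Absil, A Broyden class of quasi-Newton methods for Riemannian optimization, *SIAM J. Optim.* 25 (2015) 1660–1685.

[8] Q. Jin and A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361, 2025.

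[9] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.* 99 (2004) 49–61.

[10] J. Nocedal and S.J. Wright, *Numerical Optimization*, second edition, Springer, New York, 2006.

[11] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM–AMS Proc. 9, 1976, pp. 53–72.

[12] D. Pu and W. Yu, On the convergence property of the DFP algorithm, *Ann. Oper. Res.* 24 (1990) 175–184.

[13] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096, 2023.

[14] W. Ring and B. Wirth, Optimization methods on Riemannian manifolds and their application to shape space, *SIAM J. Optim.* 22 (2012) 596–627.

[15] A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051, 2024.

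[16] Z. Tian, J. Hu, Z. Yao and B. Li, A Euclidean quasi-Newton method for matrix-manifold optimization via almost-global coordinates, arXiv:2611.24101, 2026.

[17] H.F. Walker and L.T. Watson, Least-change secant update methods for underdetermined systems, *SIAM J. Numer. Anal.* 27 (1990) 1227–1262.

[18] H. Wei, A subspace method for optimization on Riemannian manifolds, *Pac. J. Optim.* 15 (2019) 279–294.

[19] Y. Yuan and J. Stoer, A subspace study on conjugate gradient algorithms, *Z. Angew. Math. Mech.* 75 (1995) 69–77.
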